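\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ima}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Un}{U\langle n\rangle}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Free L\'evy Processes as high-dimensional limits on the Unitary Group: a dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
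Ulrich showed that the $d\times d$ blocks of the Brownian motion on $U(nd)$ converge, under the normalized trace $\tr_d$, to a free L\'evy process on the dual group $\Un$. C\'ebron and Ulrich asked which free L\'evy processes come from classical ones in this way. We answer this question for every sequence of states $\omega_d$ on the blocks. There are exactly two regimes.

If $\|\omega_d-\tr_d\|\to2$, as for vector states, then every free L\'evy process on $\Un$ is a limit of Brownian motions with drift, even if it has jumps or is not tracial. In this regime, a process with continuous moments is such a limit if and only if its increments are exchangeable. It is a limit of Brownian motions of left-invariant Riemannian metrics if and only if its increments are also symmetric.

For every other sequence of states, including the normalized traces, a free L\'evy process is a limit of classical L\'evy processes if and only if it is tracial and a von Neumann algebra describing its jumps is Connes embeddable. By $\mathrm{MIP}^*=\mathrm{RE}$, this excludes some tracial processes for each $n\geq2$.
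\end{abstract}

\section{Earlier results about matricial limits on the Unitary group}

A noncommutative probability space $(A,\phi)$ is a unital $*$-algebra with a state. We do not assume that $\phi$ is tracial. We write $\tr_d$ for the normalized trace of $M_d(\C)$, $\ima$ for the imaginary unit and $\dd$ for the differential. Scalar products are linear on the right.

The Unitary Dual Group $\Un$ \cite{Vo} is the $*$-algebra generated by the entries of a universal unitary matrix $u=(u_{ij})_{1\leq i,j\leq n}$. Its coproduct is $u_{ij}\mapsto\sum_ku_{ik}^{(1)}u_{kj}^{(2)}$, with values in the free product. Its counit is $\delta(u_{ij})=\delta_{ij}$ and its antipode is $\Sigma(u_{ij})=u_{ji}^*$. We put $\K=\ker\delta$, and $\K^2$ denotes the span of the products of two elements of $\K$.

Biane \cite{Bia} obtained the free multiplicative Brownian motion as the limit of the Brownian motion on $U(d)$. Ulrich \cite{Ul} cut the Brownian motion on $U(nd)$ into $n^2$ blocks and obtained a gaussian free L\'evy process on $\Un$. He also proposed to build other free L\'evy processes from classical matricial ones. For $n=1$, matrix models with jumps were constructed in \cite{Ceb,CDG}. C\'ebron and Ulrich \cite{CU} asked which free L\'evy processes on $\Un$ can be obtained from blocks of random unitary matrices, and they treated those that come from a process on $U\langle1\rangle$ which is free from $M_n(\C)$. The orthogonal and symplectic Brownian motions were studied in \cite{Gil,Ul2}.

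These works use the normalized trace. Other states have been applied to particular random matrix ensembles, for instance partial traces in \cite{Len} and vector states in \cite{CDG2}. To our knowledge, for $n\geq2$ the possible limits had not been characterized for any choice of states.

\section{Processes on the Unitary Dual Group and main theorems}

A $*$-homomorphism $\Un\to A$ is the same thing as a unitary of $M_n(A)$, so we state the definitions with unitaries.

\begin{defi}[Processes]
A process on $\Un$ is a family $J=(J_{st})_{0\leq s\leq t}$ of unitaries of $M_n(A)$ with $J_{rs}J_{st}=J_{rt}$. A word $w$ is a formal product of symbols $u_{ij}(s,t)$ and $u_{ij}(s,t)^*$. Substituting $(J_{st})_{ij}$ for $u_{ij}(s,t)$ gives an element $w(J)\in A$. We say that:
\begin{itemize}
\item $J$ is continuous if each moment $\phi(w(J))$ depends continuously on the times appearing in $w$;
\item the increments are exchangeable if, for every $h>0$, the joint $*$-distribution of the entries of $J_{0,h},J_{h,2h},\ldots$ is invariant under finite permutations of these matrices;
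\item the increments are symmetric if this distribution is unchanged when any one of these matrices is replaced by its inverse.
\end{itemize}
\end{defi}

A word has \emph{size at most $r$} if its length and all its times are at most $r$. All moments have modulus at most $1$.

We call $J$ a \emph{free L\'evy process} if the entries of increments over non-overlapping intervals are free, and if $J_{st}$ induces a state $\phi_{t-s}$ on $\Un$ with $\phi_t\to\delta$ as $t\to0$. Tensor, boolean and monotone L\'evy processes are defined in the same way. We use the Schoenberg correspondence \cite{SV}. It says that $\phi_t$ is continuous in $t$, and that the \emph{generator}
$$L=\lim_{t\to0}(\phi_t-\delta)/t$$
exists pointwise. Moreover, the generators are exactly the hermitian functionals with $L(1)=0$ and $L(a^*a)\geq0$ for $a\in\K$. In particular L\'evy processes are continuous, since their moments are polynomials in the moments of the increments.

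\begin{defi}[Matricial limits]
Let $\omega_d$ be a state on $M_d(\C)$, where $d$ runs through an infinite set of integers. A classical L\'evy process $U^{(d)}$ on $U(nd)\subset M_n(M_d(\C))$ defines a process on $\Un$ through $U_{st}=U_s^{-1}U_t$. We say that $J$ is the limit of the $U^{(d)}$ in the states $\omega_d$ if
$$\E\,\omega_d\big(w(U^{(d)})\big)\longrightarrow\phi(w(J))$$
for every word, locally uniformly in the times. We call the sequence $(\omega_d)$ singular if $\|\omega_d-\tr_d\|\to2$.
\end{defi}

Equivalently, $(\omega_d)$ is singular if there are projections $P_d$ with $\omega_d(P_d)\to1$ and $\tr_d(P_d)\to0$. Vector states are singular. By the law of large numbers, so are the tensor powers of any non-tracial state on $M_2(\C)$.

A \emph{Brownian motion} on a unitary group is a solution of
$$\dd U_t=U_t\Big(\sum_{j\geq1}X_j\circ\dd B_j(t)+X_0\,\dd t\Big),\qquad U_0=1.$$
Here the $X_j$ are finitely many skew-hermitian matrices, the $B_j$ are independent real Brownian motions, and $\circ$ is the Stratonovich differential. We call it \emph{Riemannian} if the drift $X_0$ is zero and the other $X_j$ span the Lie algebra. Its generator is then half the Laplacian of a left-invariant metric.

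\begin{thm}[Singular states]\label{thm1}
Let $(\omega_d)$ be singular and let $J$ be a continuous process on $\Un$. The following are equivalent, all limits being taken in the states $\omega_d$:
\begin{enumerate}
\item $J$ is a limit of L\'evy processes on $U(nd)$;
\item $J$ is a limit of Brownian motions on $U(nd)$;
\item the increments of $J$ are exchangeable.
\end{enumerate}
Moreover, $J$ is a limit of Riemannian Brownian motions if and only if its increments are exchangeable and symmetric. In both cases the Brownian motions can be chosen so that the random variables $\omega_d(w(U^{(d)}))$ converge to $\phi(w(J))$ in $L^2$.
\end{thm}

Thus, in singular states, every free L\'evy process is a limit of Brownian motions. For the other states we need an invariant of the generator.

Suppose that $L$ is tracial, that is $L(ab)=L(ba)$. Let $\Hi$ be the Hilbert space obtained from $\K$ with the form $L(a^*b)$, and let $\eta:\K\to\Hi$ be the canonical map. Left multiplication defines a $*$-representation of $\Un$ on $\Hi$, which is bounded because $u$ is unitary. Let $\pi$ be its restriction to $\Hi_1=\overline{\eta(\K^2)}$.

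\begin{defi}[Jump algebra]
The jump algebra of $L$ is $\N=\pi(\Un)''$, with the semifinite trace $\Tr$ given by Lemma \ref{LK} below. We call it embeddable if $\N=0$, or if there are projections $p_k\uparrow1$ of finite trace such that each $p_k\N p_k$, with its normalized trace, is Connes embeddable.
\end{defi}

Connes embeddable means embeddable, with its trace, in a tracial ultraproduct of matrix algebras. The case $\N=0$ is the gaussian case of \cite{Sch,Ul}.

\begin{thm}[All other states]\label{thm2}
Suppose that $(\omega_d)$ is not singular, for instance $\omega_d=\tr_d$. A free L\'evy process on $\Un$ is a limit of L\'evy processes on $U(nd)$ in the states $\omega_d$ if and only if its generator is tracial and its jump algebra is embeddable. For each $n\geq2$ there is a tracial free L\'evy process which is not such a limit.
\end{thm}

In both theorems, the necessity of the conditions only uses convergence at fixed times.

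The main step towards Theorem \ref{thm1} is to imitate the jumps of a compound Poisson process with continuous paths. This is done in Section \ref{secjump} by comparing two systems of differential equations. Section \ref{secsample} reduces the general case to this one, and Section \ref{sectrace} proves Theorem \ref{thm2}.

\section{Jumps as limits of Brownian motions}\label{secjump}

\begin{prop}\label{jump}
Let $c>0$ and $W_{\alpha\beta}\in U(p)$ for $1\leq\alpha,\beta\leq m$. Let $V$ be the L\'evy process on $U(p)$ which is multiplied on the right by $W_{\alpha\beta}$ at the points of the $(\alpha,\beta)$-th of $m^2$ independent Poisson processes of intensity $c^2$. There are integers $D_\kappa$, Brownian motions $U^\kappa$ on $U(pD_\kappa)$ and unit vectors $\Omega_\kappa\in\C^{D_\kappa}$ such that, for every word $w$ on $U\langle p\rangle$,
$$\langle\Omega_\kappa,w(U^\kappa)\Omega_\kappa\rangle\underset{\kappa\to\infty}{\longrightarrow}\E\,w(V)$$
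in $L^2$, locally uniformly in the times. If $W_{\beta\alpha}=W_{\alpha\beta}^*$ for all $\alpha,\beta$, the $U^\kappa$ have no drift.
\end{prop}

The construction uses two known ideas. Many spins behave like a Bose field \cite{GvW}, so our Brownian motion resembles a Hudson--Parthasarathy evolution \cite{HP}. Eliminating fast levels from such an evolution creates scattering terms \cite{GvH,BvHS}. As in \cite{BvHS}, we compute matrix elements between test vectors and then use unitarity. Our test vectors are a version of the continuous matrix product states of \cite{VC}. They encode a jump of type $(\alpha,\beta)$ by an ordered pair of excitations created at almost the same time, and this is what allows us to dispense with the drift in the symmetric case. The proof itself only needs the classical It\^o formula.

\subsection{Notations}

Greek indices run from $1$ to $m$. We write the elements of $\mathfrak{k}=\C^p\otimes\C^m\otimes\C^m$ as families $(x_{\alpha\beta})$ of vectors of $\C^p$. We define operators on $\mathfrak{k}$ by
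$$(Wx)_{\alpha\beta}=W_{\alpha\beta}x_{\alpha\beta},\qquad(\Theta x)_{\alpha\beta}=x_{\beta\alpha},\qquad Z=1+W\Theta.$$
Let $P$ be the projection onto the range of $Z$, and put
$$\h=\h_0\oplus\h_1\oplus\h_2,\qquad\h_0=\C^p,\quad\h_1=\C^p\otimes\C^m,\quad\h_2=P\mathfrak{k}.$$
Since $W\Theta$ is unitary, $Z$ is invertible on $\h_2$ and its inverse there has real part $1/2$. We use the following operators on $\h$:
\begin{itemize}
\item $\Xi=0\oplus\frac12\oplus Z^{-1}$;
\item $\Lambda_\alpha$ vanishes on $\h_0$, sends $x\in\h_1$ to $x_\alpha\in\h_0$, and sends $x\in\h_2$ to $(x_{\alpha\beta})_\beta\in\h_1$;
\item $\ell$ vanishes on $\h_1\oplus\h_2$ and sends $v\in\h_0$ to $(-2cv)_\beta\in\h_1$.
\end{itemize}
Then $\sum_\alpha\Lambda_\alpha^*\Lambda_\alpha=\Xi+\Xi^*$. For an integer $\kappa\geq1$ we set
$$C_\alpha=\kappa\Lambda_\alpha+\ell,\qquad X_0=\frac{\kappa^2}{2}(\Xi^*-\Xi),\qquad K=X_0-\frac12\sum_\alpha C_\alpha^*C_\alpha.$$
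If $W_{\beta\alpha}=W_{\alpha\beta}^*$ for all $\alpha,\beta$, then $(W\Theta)^2=1$. Hence $Z=2$ on $\h_2$ and $X_0=0$.

Let $\fa=\C^{1+m}$ with basis $e_0,\ldots,e_m$, and put $\sigma_\alpha=|e_0\rangle\langle e_\alpha|$ and $\nu=1-|e_0\rangle\langle e_0|$. On $\fs=\fa^{\otimes N}$, let $a_{j\alpha}$ and $\nu_j$ be $\sigma_\alpha^*$ and $\nu$ acting on the $j$-th factor, which we call the site $j$. The $a_{j\alpha}$ commute with each other, because $a_{j\alpha}a_{j\beta}=0$. Our Brownian motion acts on $\h\otimes\fs$ and is given by
\begin{equation}\label{sde}
\begin{gathered}
\dd U=U\Big(\frac1{\sqrt N}\sum_{j,\alpha}X_{j\alpha}\circ\dd B_{j\alpha}+X_0\,\dd t\Big),\\
X_{j\alpha}=C_\alpha\otimes a_{j\alpha}-C_\alpha^*\otimes a_{j\alpha}^*.
\end{gathered}
\end{equation}
We have $\h\subset\C^p\otimes(\C\oplus\C^m\oplus\C^{m^2})$. Extending $U$ by the identity, we regard it as a Brownian motion on $U(pD)$ with $D=(1+m+m^2)(1+m)^N$.

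Let $\mathcal{D}$ be the countable set of compactly supported step functions $\mathbb{R}_+\to\C^{m\times m}$ with rational breakpoints and entries in $\mathbb{Q}+\ima\mathbb{Q}$. Until Subsection \ref{mixed} we fix $F,G\in\mathcal{D}$ and a time $T$ beyond their supports, and we take $0\leq s\leq t\leq T$. All estimates will be uniform in $s$ and $t$. We write $U(r)=U_{s,(r\vee s)\wedge t}$, and likewise $V(r)$.

\subsection{A system of differential equations for the jump process}

Consider the exponential functional
$$\mathbf{e}(F)=\exp\Big(-c\sum_{\alpha,\beta}\int F_{\alpha\beta}\Big)\prod_{(r,\alpha,\beta)}\Big(1+\frac{F_{\alpha\beta}(r)}{c}\Big),$$
where the product runs over the Poisson points. By independence of the increments, the $p\times p$ matrix
$$\mu(r)=\E\big[\,\overline{\mathbf{e}(F1_{[0,r]})}\,\mathbf{e}(G1_{[0,r]})\,V(r)\big]$$
solves $\mu'=\mu\Gamma$ with $\mu(0)=1$. On $[s,t]$ we have
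$$\Gamma=\sum_{\alpha,\beta}\big[(c+\bar F_{\alpha\beta})(c+G_{\alpha\beta})W_{\alpha\beta}-c^2-c\bar F_{\alpha\beta}-cG_{\alpha\beta}\big],$$
and outside $[s,t]$ the same formula holds with $W_{\alpha\beta}=1$.

We regard a value of $F$ as the map $\C^p\to\mathfrak{k}$, $v\mapsto(F_{\alpha\beta}v)$. Let $\mathbf{c}$ be the map associated with the constant matrix $(c)$, so that $\Theta\mathbf{c}=\mathbf{c}$. Then
\begin{equation}\label{Gamma}
\Gamma=\begin{cases}(F+\mathbf{c})^*W(G+\mathbf{c})-F^*\mathbf{c}-\mathbf{c}^*G-\mathbf{c}^*\mathbf{c}&\text{on }[s,t],\\ F^*G&\text{elsewhere.}\end{cases}
\end{equation}
These formulas hold for all compactly supported step functions. In particular $\langle\mathbf{e}(F),\mathbf{e}(G)\rangle=e^{\langle F,G\rangle}$, so $\mathbf{e}(F)$ depends continuously on $F\in L^2$. Up to constant factors, the $\mathbf{e}(F)$ include the exponentials of all imaginary linear combinations of Poisson increments. Hence the $\mathbf{e}(F)$ with $F\in\mathcal{D}$ are total in the $L^2$ space of the Poisson processes.

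\subsection{A system of differential equations for the Brownian motion}

We define operators on $\fa$ by
$$F_\alpha=\sum_\beta F_{\alpha\beta}\sigma_\beta^*,\qquad R_\alpha(F)=\kappa\sigma_\alpha+F_\alpha.$$
Let $\psi_r(F)=(\psi_r^0,\ldots,\psi_r^m)$ be the row vector with entries in $\fs$ which solves the It\^o equation
\begin{equation}\label{psi}
\dd\psi=-\frac{\kappa^2}2\psi\nu\,\dd r+\frac1{\sqrt N}\sum_{j,\alpha}(a_{j\alpha}\psi)R_\alpha(F(r))\,\dd B_{j\alpha},
\end{equation}
with $\psi_0=(e_0^{\otimes N},0,\ldots,0)$. The entry $\psi^0_r$ is constant where $F$ vanishes. Moreover $\langle e_0^{\otimes N},\psi_r^0\rangle=1$ almost surely, since the ranges of the $a_{j\alpha}$ are orthogonal to $e_0^{\otimes N}$.

We write $[b,x,k]$ for $e_b\otimes x\otimes e_k\in\fa\otimes\h\otimes\fa$. The exponents $(1)$ and $(3)$ indicate an action on the first or the third factor. Let
\begin{align*}
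\G={}&-\frac{\kappa^2}2\big(\nu^{(1)}+\nu^{(3)}\big)+K-\sum_\alpha C_\alpha^*R_\alpha(G)^{(3)}+\sum_\alpha\G_\alpha,\\
\G_\alpha={}&R_\alpha(\bar F)^{(1)}\big(C_\alpha+R_\alpha(G)^{(3)}\big),
\end{align*}
where $K$ and $C_\alpha$ are replaced by $0$ outside $[s,t]$. Let $M(r):\fa\otimes\h\otimes\fa\to\h$ be the solution of
$$M'=M\G,\qquad M(0)[b,x,k]=\delta_{b0}\delta_{k0}\,x.$$

\begin{lm}\label{spins}
For fixed $\kappa$ and $x,y\in\h$, we have as $N\to\infty$
$$\E\big\langle y\otimes\psi^0_T(F),\,U_{st}\,(x\otimes\psi^0_T(G))\big\rangle=\langle y,M(T)[0,x,0]\rangle+O(N^{-1/2}).$$
\end{lm}

\begin{proof}
The constants $C$ below do not depend on $N$. It\^o's formula and Gronwall's lemma give $\E\|\psi_r\|^2\leq C$. Since $\nu_j$ commutes with $a_{i\alpha}$ for $i\neq j$, we also have
$$\frac{\dd}{\dd r}\E\|\nu_j\psi\|^2\leq C\,\E\|\nu_j\psi\|^2+\frac CN.$$
Therefore $\E\|\nu_j\psi_r\|^2\leq C/N$.

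Let $I$ be a set of pairs $(j,\alpha)$ with distinct sites, and let $a_I$ be the product of the corresponding $a_{j\alpha}$. We write $j\notin I$ when the site $j$ does not occur in $I$. The row $a_I\psi$ still solves (\ref{psi}), and $\E\|\nu_ja_I\psi_r\|^2\leq C/N$ for $j\notin I$. Define $M_I(r)$ by
$$\langle y,M_I(r)[b,x,k]\rangle=\E\big\langle y\otimes a_I\psi_r^b(F),\,U(r)\,(x\otimes a_I\psi_r^k(G))\big\rangle.$$
These maps are uniformly bounded, and $M_I(0)=M(0)$.

We apply It\^o's formula to this scalar product. The martingale part has mean zero, since $\psi$ has moments of all orders. Write $\xi$ and $\zeta$ for the vectors on the left and on the right, with arbitrary upper indices, and abbreviate $a=a_{j\alpha}$, $X=X_{j\alpha}$. Besides the terms coming from $\nu$ and $X_0$, each pair $(j,\alpha)$ contributes $1/N$ times the four terms
$$\tfrac12\langle\xi,UX^2\zeta\rangle,\qquad\langle\xi,UXa\zeta\rangle,\qquad\langle a\xi,UX\zeta\rangle,\qquad\langle a\xi,Ua\zeta\rangle.$$
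Their upper indices are contracted respectively with
$$1,\qquad R_\alpha(G)^{(3)},\qquad R_\alpha(\bar F)^{(1)},\qquad R_\alpha(\bar F)^{(1)}R_\alpha(G)^{(3)}.$$
Outside $[s,t]$, $X$ and $X_0$ are replaced by $0$. For a vector $\zeta$ with $\nu_j\zeta=0$ we have exactly
$$X^2\zeta=-C_\alpha^*C_\alpha\zeta,\qquad Xa\zeta=-C_\alpha^*\zeta,\qquad X\zeta=C_\alpha a\zeta.$$
For our vectors and $j\notin I$, these identities thus hold up to $O(N^{-1/2})$ in $L^2$. The sites of $I$ contribute $O(|I|/N)$ in total. We obtain
$$M_I'=M_I\Big(\G-\sum_\alpha\G_\alpha\Big)+\frac1N\sum_{j\notin I}\sum_\alpha M_{I\cup\{(j,\alpha)\}}\G_\alpha+O\Big(\frac1{\sqrt N}+\frac{|I|}N\Big).$$
Put $\varepsilon_k=\max_{|I|=k}\|M_I-M\|$ for $k\leq N$, and $\varepsilon_{N+1}=0$. Then
$$\varepsilon_k(r)\leq C\int_0^r(\varepsilon_k+\varepsilon_{k+1})+C\Big(\frac1{\sqrt N}+\frac kN\Big).$$
Gronwall's lemma applied to $\max_k2^{-k}\varepsilon_k$ gives $\varepsilon_0(T)=O(N^{-1/2})$.
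\end{proof}

\subsection{Comparison of the two systems}

We now let $\kappa$ grow. We need a standard singular perturbation lemma.

\begin{lm}\label{pert}
Let $\G=\kappa^2Y_2+\kappa Y_1+Y_0$ act on a finite-dimensional space $E$. Assume that $E=\ker Y_2\oplus\operatorname{ran}Y_2$ and that the nonzero eigenvalues of $Y_2$ have negative real part. Let $\iota$ be an isomorphism from a space $E_0$ onto $\ker Y_2$. Let $\lambda:E\to E_0$ and $z:E_0\to E$ satisfy
$$\lambda\iota=1,\qquad\lambda Y_2=0,\qquad Y_2z=-Y_1\iota.$$
Put $\Gamma=\lambda(Y_0\iota+Y_1z)$. Then, uniformly in $r\in[0,T]$, we have $e^{r\G}=O(1)$ and $e^{r\G}\iota=\iota e^{r\Gamma}+O(1/\kappa)$.
\end{lm}

\begin{proof}
Write $x=x_0+x_1$ along $\ker Y_2\oplus\operatorname{ran}Y_2$. Choose a scalar product for which this sum is orthogonal and $\operatorname{Re}\langle x_1,Y_2x_1\rangle\leq-\gamma\|x_1\|^2$ with $\gamma>0$. Since $Y_1$ maps $\ker Y_2$ into $\operatorname{ran}Y_2$,
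$$\operatorname{Re}\langle x,\G x\rangle\leq-\gamma\kappa^2\|x_1\|^2+C\kappa\|x\|\|x_1\|+C\|x\|^2\leq C'\|x\|^2.$$
This gives the first claim. The map $\iota\Gamma-Y_0\iota-Y_1z$ takes its values in $\ker\lambda=\operatorname{ran}Y_2$, so it equals $Y_2z'$ for some $z'$. Then $\iota_\kappa=\iota+z/\kappa+z'/\kappa^2$ satisfies $\G\iota_\kappa=\iota_\kappa\Gamma+O(1/\kappa)$. Duhamel's formula gives the second claim.
\end{proof}

\begin{lm}\label{compare}
For $v\in\h_0$ we have $M(T)[0,v,0]=\mu(T)v+O(1/\kappa)$.
\end{lm}

\begin{proof}
Put $\iota v=[0,v,0]$. The coefficients of both systems are constant on a bounded number of intervals. It is therefore enough to obtain the conclusions of Lemma \ref{pert} on each interval, with $\Gamma$ given by (\ref{Gamma}).

\textbf{Inside $[s,t]$.} Expanding $\G$ in powers of $\kappa$ gives
\begin{align*}
Y_2={}&-\tfrac12\big(\nu^{(1)}+\nu^{(3)}\big)-\Xi+\sum_\alpha\big(\sigma_\alpha^{(1)}\Lambda_\alpha-\Lambda_\alpha^*\sigma_\alpha^{(3)}+\sigma_\alpha^{(1)}\sigma_\alpha^{(3)}\big),\\
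Y_1={}&\sum_\alpha\big(\bar F_\alpha^{(1)}\Lambda_\alpha+\sigma_\alpha^{(1)}\ell-\Lambda_\alpha^*G_\alpha^{(3)}-\ell^*\sigma_\alpha^{(3)}\\
&\qquad+\bar F_\alpha^{(1)}\sigma_\alpha^{(3)}+\sigma_\alpha^{(1)}G_\alpha^{(3)}-\tfrac12\Lambda_\alpha^*\ell-\tfrac12\ell^*\Lambda_\alpha\big),\\
Y_0={}&\sum_\alpha\big(\bar F_\alpha^{(1)}\ell-\ell^*G_\alpha^{(3)}+\bar F_\alpha^{(1)}G_\alpha^{(3)}-\tfrac12\ell^*\ell\big).
\end{align*}
The sum in $Y_2$ strictly decreases $\nu^{(1)}+\nu^{(3)}$, so $Y_2$ is block triangular with respect to the summands $[b,\h_i,k]$. It vanishes on $[0,\h_0,0]$, and its other diagonal blocks have real part at most $-1/2$. So the spectral assumptions of Lemma \ref{pert} hold.

Define $\lambda[0,v,0]=v$ for $v\in\h_0$ and $\lambda[\beta,x,0]=x_\beta$ for $x\in\h_1$. Let $\lambda$ be zero on all other summands. The operator $Y_2$ preserves the degree $1_{b\neq0}-i-1_{k\neq0}$ of $[b,\h_i,k]$, and $\lambda$ is supported in degree $0$. In that degree,
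\begin{align*}
Y_2[\beta,x,0]&=-[\beta,x,0]+[0,x_\beta,0],\\
Y_2[\beta,v,\gamma]&=-[\beta,v,\gamma]-[\beta,v\otimes e_\gamma,0]+\delta_{\beta\gamma}[0,v,0].
\end{align*}
Hence $\lambda Y_2=0$.

For $v\in\h_0$ put $g=\sum_{\alpha,\beta}G_{\alpha\beta}[0,v\otimes e_\alpha,\beta]$. For $x\in\h_2$ we compute
\begin{gather*}
Y_1\iota v=-g+[0,P\mathbf{c}v,0],\qquad Y_2g=-g-[0,P\Theta Gv,0],\\
Y_2[0,x,0]=-[0,Z^{-1}x,0].
\end{gather*}
So $zv=-g+[0,Z\Theta(G+\mathbf{c})v,0]$ solves $Y_2z=-Y_1\iota$. It remains to apply $\lambda$. We list on the right the only terms that contribute:
\begin{align*}
\lambda Y_0\iota v&=-2(F+\mathbf{c})^*\mathbf{c}v&&\text{from }\bar F_\alpha^{(1)}\ell-\tfrac12\ell^*\ell,\\
\lambda Y_1g&=(F+2\mathbf{c})^*\Theta Gv&&\text{from }\bar F_\alpha^{(1)}\sigma_\alpha^{(3)}-\ell^*\sigma_\alpha^{(3)},\\
\lambda Y_1[0,x,0]&=(F+\mathbf{c})^*x&&\text{from }\bar F_\alpha^{(1)}\Lambda_\alpha-\tfrac12\ell^*\Lambda_\alpha.
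\end{align*}
Since $Z\Theta=\Theta+W$ and $\Theta\mathbf{c}=\mathbf{c}$, we get
\begin{align*}
\lambda(Y_0\iota+Y_1z)&=-2(F+\mathbf{c})^*\mathbf{c}-(F+2\mathbf{c})^*\Theta G+(F+\mathbf{c})^*(\Theta+W)(G+\mathbf{c})\\
&=(F+\mathbf{c})^*W(G+\mathbf{c})-F^*\mathbf{c}-\mathbf{c}^*G-\mathbf{c}^*\mathbf{c}.
\end{align*}
This is the first line of (\ref{Gamma}).

\textbf{Outside $[s,t]$.} Here $\G$ acts only on $\fa\otimes\fa$. We apply Lemma \ref{pert} on that space, with $\ker Y_2=\C\,e_0\otimes e_0$, $\lambda(e_b\otimes e_k)=\delta_{bk}$ and $z=0$. It gives $\sum\bar F_{\alpha\beta}G_{\alpha\beta}$, which is the second line of (\ref{Gamma}). We then tensor with the identity of $\h$.
\end{proof}

\subsection{Convergence of the mixed moments}\label{mixed}

\begin{proof}[Proof of Proposition \ref{jump}]
Put $\Psi_\kappa(F)=(1,0,0)\otimes\psi_\infty^0(F)\in L^2(\mathbb{P};\C^D)$. The vector $\Omega_\kappa=\Psi_\kappa(0)$ is deterministic and has norm $1$. As $\mathcal{D}$ is countable, Lemmas \ref{spins} and \ref{compare} allow us to choose $N=N(\kappa)$ so that the solutions $U^\kappa$ of (\ref{sde}) satisfy
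\begin{equation}\label{weak}
\big\langle v'\otimes\Psi_\kappa(F),U^\kappa_{st}\,(v\otimes\Psi_\kappa(G))\big\rangle_{L^2}\longrightarrow\big\langle v'\otimes\mathbf{e}(F),V_{st}\,(v\otimes\mathbf{e}(G))\big\rangle_{L^2}
\end{equation}
for all $v,v'\in\C^p$ and $F,G\in\mathcal{D}$, locally uniformly in $s\leq t$. The case $s=t$ says that the scalar products of the test vectors converge. Since $V$ is continuous in probability, we may also replace the times on the left by sequences converging to $s$ and $t$.

For a finite formal sum $x=\sum v_F\otimes\mathbf{e}(F)$, put $x_\kappa=\sum v_F\otimes\Psi_\kappa(F)$. We write $\xi_\kappa\rightsquigarrow\xi$ if for each $\varepsilon>0$ there is such an $x$ with
$$\|\xi-x\|<\varepsilon\qquad\text{and}\qquad\limsup_\kappa\|\xi_\kappa-x_\kappa\|<\varepsilon.$$
We use the same notation with scalar coefficients. The relation holds for vectors if and only if it holds for each of their $p$ components.

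For two finite sums $x$ and $y$, unitarity and (\ref{weak}) give
$$\|U^\kappa_{st}x_\kappa-y_\kappa\|^2=\|x_\kappa\|^2+\|y_\kappa\|^2-2\operatorname{Re}\langle y_\kappa,U_{st}^\kappa x_\kappa\rangle\longrightarrow\|V_{st}x-y\|^2.$$
By totality we can take $y$ arbitrarily close to $V_{st}x$. So $\xi_\kappa\rightsquigarrow\xi$ implies $U^\kappa_{st}\xi_\kappa\rightsquigarrow V_{st}\xi$. The same holds for the adjoint and, taking components, for each block and its adjoint. Starting from $\Omega_\kappa\rightsquigarrow1$, induction on the length of $w$ gives
$$w(U^\kappa)\Omega_\kappa\rightsquigarrow w(V).$$
The pointwise scalar product with $\Omega_\kappa$ is a contraction into $L^2(\mathbb{P})$. It sends $\Psi_\kappa(F)$ to the constant $1=\E\,\mathbf{e}(F)$. Hence $\langle\Omega_\kappa,w(U^\kappa)\Omega_\kappa\rangle\to\E\,w(V)$ in $L^2$. We allowed convergent sequences of times and the limit is continuous, so the convergence is locally uniform.
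\end{proof}

\section{Exchangeable increments}\label{secsample}

We now approximate $J$ by a compound Poisson process whose jumps are drawn from a long list of increments of $J$. The argument combines the comparison of sampling with and without replacement \cite{DF} with a finite-dimensional truncation in the manner of Choi \cite{Choi}.

\begin{lm}\label{sample}
Let $J$ be continuous with exchangeable increments, and let $r\in\mathbb{N}$ and $\varepsilon>0$. There are a process $V$ as in Proposition \ref{jump}, with $p=nd_0$, and a unit vector $\Omega_0\in\C^{d_0}$ such that
$$\big|\E\langle\Omega_0,w(V)\Omega_0\rangle-\phi(w(J))\big|\leq\varepsilon$$
for all words on $\Un$ of size at most $r$. If the increments are also symmetric, we can take $W_{\beta\alpha}=W_{\alpha\beta}^*$.
\end{lm}

\begin{proof}
Let $\Pi$ be a Poisson process of intensity $1/h$, and let $w^\Pi$ be $w$ with each time $t$ replaced by $h\Pi_t$. As $h\to0$, $\sup_{t\leq r}|h\Pi_t-t|\to0$ in probability. By continuity of $J$ we can fix $h$ such that
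\begin{equation}\label{clock}
\E\big|\phi(w^\Pi(J))-\phi(w(J))\big|\leq\varepsilon/2
\end{equation}
for all words of size at most $r$. Fix $k\geq1$ with $\mathbb{P}(\Pi_r>k)\leq\varepsilon/8$. Give the points of $\Pi$ independent uniform labels $(\alpha,\beta)\in\{1,\ldots,m\}^2$, so that $c^2=1/(hm^2)$. Take $m$ so large that, with probability at least $1-\varepsilon/8$, the $2k$ indices in the first $k$ labels are distinct.

We work in the GNS representation of the algebra generated by $J$, with cyclic vector $\Omega_0$. Put $J_i=J_{(i-1)h,ih}$ for $i\leq m^2$. Let $E_q$ be the finite-dimensional space spanned by the products of at most $q$ entries of the $J_i$ and $J_i^*$, applied to $\Omega_0$. Take $q=rk$. The operator $J_i$ maps the subspace
$$\C^n\otimes E_{q-1}+J_i^*(\C^n\otimes E_{q-1})$$
of $\C^n\otimes E_q$ isometrically into $\C^n\otimes E_q$. Extend this isometry to a unitary $W_i$ of $\C^n\otimes E_q$. Then $W_i=J_i$ and $W_i^*=J_i^*$ on $\C^n\otimes E_{q-1}$. So the entries of the $W_i$ and those of the $J_i$ have the same joint moments in $\Omega_0$ up to length $q$. We put $d_0=\dim E_q$.

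In general, let the $W_{\alpha\beta}$ be an enumeration of the $W_i$. In the symmetric case, use distinct indices $i$ for the pairs $\alpha<\beta$, and put $W_{\beta\alpha}=W_{\alpha\beta}^*$ and $W_{\alpha\alpha}=1$. Outside an event of probability at most $\varepsilon/4$, there are at most $k$ jumps before time $r$, and they come from distinct increments. Exchangeability, together with symmetry in the second case, then gives
$$\langle\Omega_0,w(V)\Omega_0\rangle=\phi(w^\Pi(J)).$$
We conclude with (\ref{clock}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Clearly (2) implies (1). The increments of a classical L\'evy process over intervals of equal length are independent and identically distributed, so (1) implies (3). For a Riemannian Brownian motion, $U_h^{-1}$ has the same law as $U_h$, because the heat kernel is symmetric. So any limit of such processes has symmetric increments.

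Assume (3), and fix $r$ and $\varepsilon$. Apply Proposition \ref{jump} to the process $V$ of Lemma \ref{sample}. The number $\langle\Omega_0,w(V)\Omega_0\rangle$ expands into a linear combination of ordered products of scalar entries of $V$. The same expansion holds for $U^\kappa$, with its blocks of size $D_\kappa$ in place of the entries. For large $\kappa$ we thus obtain a Brownian motion $U$ on $U(nD)$, with $D=d_0D_\kappa$, and a unit vector $\Omega=\Omega_0\otimes\Omega_\kappa$ such that
$$\big\|\langle\Omega,w(U)\Omega\rangle-\phi(w(J))\big\|_{L^2}\leq2\varepsilon$$
for all words of size at most $r$. In the symmetric case $U$ has no drift.

Take projections $P_d$, of rank $k_d$, with $\omega_d(P_d)\to1$ and $k_d/d\to0$. For large $d$ we can write
$$\C^d=(\C^D\otimes\C^{k_d})\oplus\C^{d-Dk_d},\qquad\operatorname{ran}P_d=\Omega\otimes\C^{k_d}.$$
Put $U^{(d)}=(U\otimes1)\oplus1$. Then $P_d\,w(U^{(d)})P_d=\langle\Omega,w(U)\Omega\rangle P_d$, and the Cauchy--Schwarz inequality gives
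$$\big|\omega_d(w(U^{(d)}))-\langle\Omega,w(U)\Omega\rangle\big|\leq3\sqrt{1-\omega_d(P_d)}.$$
Letting $r\to\infty$ and $\varepsilon\to0$ slowly enough with $d$ proves (2), with convergence in $L^2$.

In the symmetric case we finally add $\varepsilon_d$ times an independent standard Brownian motion on the Lie algebra to the noise driving $U^{(d)}$. The result is Riemannian. For fixed $d$ the solution depends continuously on $\varepsilon_d$, in probability and locally uniformly in time. So the limit is unchanged if the $\varepsilon_d$ are small enough.
\end{proof}

\section{The normalized trace and the other non-singular states}\label{sectrace}

We call a state on $\Un$, or on a countable free product of copies of it, \emph{matricial} if it is a pointwise limit of normalized traces of finite-dimensional representations. We use the following standard facts.
\begin{itemize}
\item Matricial states form a closed convex set, and the approximating representations can be taken in every dimension $d$. Both facts follow by taking direct sums.
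\item A trace is matricial if and only if its von Neumann algebra is Connes embeddable, since unitaries of a matricial ultraproduct lift to unitaries. Connes embeddability passes to subalgebras and to corners.
\item Bounded deterministic families of matrices with a limit distribution become asymptotically free after conjugation by independent Haar unitaries \cite{Vo2}. In particular, the free convolution $\star$ of matricial states is matricial.
\end{itemize}

\subsection{Reduction to the marginals}

\begin{lm}\label{marg}
If $(\omega_d)$ is not singular, a free L\'evy process $J$ is a limit of L\'evy processes in the states $\omega_d$ if and only if all the $\phi_t$ are matricial.
\end{lm}

\begin{proof}
Assume that the $\phi_t$ are matricial. Fix $h>0$, and take $W_d\in U(nd)$ whose blocks converge to $\phi_h$ under $\tr_d$. Let $V^{(d)}$ jump at the points of a Poisson process $\Pi$ of intensity $1/h$, by independent copies of $(1\otimes Q)W_d(1\otimes Q)^*$, with $Q$ Haar distributed on $U(d)$.

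The matrix $\E\,w(V^{(d)})$ commutes with $U(d)$. It is therefore scalar, and we may replace $\omega_d$ by $\tr_d$. Conditionally on $\Pi$, asymptotic freeness shows that the expected trace of $w(V^{(d)})$ tends to $\phi(w^\Pi(J))$. On the event $\{\Pi_r\leq k\}$ this is uniform over the words of size at most $r$, since they give finitely many polynomials in the jumps. We conclude by (\ref{clock}), letting $h\to0$ slowly with $d$.

Conversely, assume that $J$ is the limit of the $U^{(d)}$. Write $\omega_d=\tr_d(\rho_d\,\cdot)$ and put $\theta_d=\tr_d(\min(\rho_d,1)\,\cdot)$. This positive functional is dominated by both $\omega_d$ and $\tr_d$. Its mass $1-\frac12\|\omega_d-\tr_d\|$ stays away from $0$ along a subsequence.

Fix $h>0$ and let $\mathcal{A}$ be the free product of countably many copies of $\Un$. The successive increments of length $h$ give random representations of $\mathcal{A}$. Along a further subsequence, their compositions with $\E\tr_d$, $\E\theta_d$ and $\E\omega_d$ converge to functionals $\tau$, $\theta$ and $\Phi$. The trace $\tau$ is matricial and invariant under finite permutations of the copies. The state $\Phi$ is the free product of copies of $\phi_h$. The positive functional $\theta$ is nonzero and is dominated by both.

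Let $\mathcal{M}$ be the von Neumann algebra of $\tau$. For $a\in\Un$ put
$$\bar a_k=\frac1k\sum_{i=1}^ka^{(i)}-\phi_h(a).$$
These elements are uniformly bounded in $\mathcal{M}$. Consider the closed subspace
$$\{\xi\in L^2(\mathcal{M}):\ \bar a_kx\xi\to0\text{ for all }a\in\Un,\ x\in\mathcal{A}\}.$$
It is invariant under left multiplication, right multiplication and finite permutations. So it equals $zL^2(\mathcal{M})$ for a central, permutation invariant projection $z$.

Since $\theta\leq\tau$, we have $\theta=\langle\xi,\cdot\,\xi\rangle$ for some nonzero $\xi\in L^2(\mathcal{M})$. By freeness,
$$\|\bar a_kx\xi\|^2\leq\Phi(x^*\bar a_k^*\bar a_kx)=O(1/k).$$
Thus $\xi$ lies in our subspace, and $z\neq0$. Permutation invariance now gives
$$\tau(za^{(1)})-\phi_h(a)\tau(z)=\tau(\bar a_kz)\longrightarrow0.$$
So $\phi_h(a)=\tau(za^{(1)})/\tau(z)$. Since $z\mathcal{M}$ is Connes embeddable, $\phi_h$ is matricial.
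\end{proof}

Let $\mathcal{C}$ be the pointwise closure of the convex cone of the functionals $\gamma(\tau-\delta)$, with $\gamma\geq0$ and $\tau$ a matricial state on $\Un$.

\begin{lm}\label{cone}
All the $\phi_t$ are matricial if and only if $L\in\mathcal{C}$.
\end{lm}

\begin{proof}
The condition is necessary by the definition of $L$. Conversely, let $L=\lim\gamma_k(\tau_k-\delta)$ and fix $t>0$. Choose integers $m_k\geq\max(k,t\gamma_k)$. Then
$$\chi_k=\delta+\frac{t\gamma_k}{m_k}(\tau_k-\delta)$$
is a matricial state, and $\chi_k-\phi_{t/m_k}=o(1/m_k)$ pointwise.

Restrict all states to the polynomials of degree at most $r$ in the generators. There, $\alpha\star\beta$ is a polynomial function of $(\alpha,\beta)$, and $\alpha\star\delta=\alpha$. On the compact convex set of restricted states we therefore have
$$\|\alpha\star\beta-\alpha'\star\beta'\|\leq(1+C\|\beta-\delta\|)\,\|\alpha-\alpha'\|+C\|\beta-\beta'\|.$$
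We iterate this $m_k$ times with $\beta=\phi_{t/m_k}$ and $\beta'=\chi_k$. It follows that the matricial states $\chi_k^{\star m_k}$ converge to $\phi_t$.
\end{proof}

\subsection{A L\'evy--Khintchine formula}

The splitting of a generator into a gaussian part and a remainder goes back to Sch\"urmann \cite{Sch}. Hilbert algebras are used for the same purpose, for additive free convolution, by Yang \cite{Yang}.

For $g\in U(n)$, let $\delta_g$ be the character $u_{ij}\mapsto g_{ij}$. For a hermitian $H\in M_n(\C)$, let $\partial_H$ be the derivative of $\delta_{\exp(\ima\varepsilon H)}$ at $\varepsilon=0$. It is hermitian and vanishes on $1$ and on $\K^2$. With $y=(u-u^*)/2\ima$ we have
$$u-1=\ima y-\tfrac12(u-1)^*(u-1),\qquad\partial_H(y_{ij})=H_{ij}.$$
So the $y_{ij}$ form a basis of $\K$ modulo $\K^2$.

\begin{lm}\label{LK}
Let $L$ be a tracial generator. There are a faithful normal semifinite trace $\Tr$ on $\N$ and finitely many hermitian matrices $H_j$ such that $\pi(\K)\subset L^2(\N,\Tr)$ and
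\begin{equation}\label{LKformula}
L(ab)=\sum_j\partial_{H_j}(a)\,\partial_{H_j}(b)+\Tr\big(\pi(a)\pi(b)\big),\qquad a,b\in\K.
\end{equation}
Moreover $\pi(\K)$ acts nondegenerately on $\Hi_1$.
\end{lm}

\begin{proof}
Write $\eta=\eta_0+\eta_1$ along $\Hi=\Hi_1^\perp\oplus\Hi_1$. Since $L$ is tracial, $\eta(a)\mapsto\eta(a^*)$ is an antiunitary involution. It preserves $\Hi_1$, hence also $\Hi_1^\perp$. Left multiplication preserves both summands too, so $\eta_1(ab)=\pi(a)\eta_1(b)$. It follows that $\ker\eta_1$ is a $*$-ideal of $\K$.

The $*$-algebra $\eta_1(\K)$ is then a Hilbert algebra. Indeed its involution is isometric, left multiplication is a bounded $*$-representation, and the products span the dense subspace $\eta(\K^2)$. Hence $\pi(\K)$ is nondegenerate. By \cite[Part I, Chapter 6]{Dix}, $\N$ has a canonical faithful normal semifinite trace with
$$\Tr(\pi(a)^*\pi(b))=\langle\eta_1(a),\eta_1(b)\rangle.$$

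The map $\eta_0$ vanishes on $\K^2$. Because of the involution, $\langle\eta_0(a),\eta_0(b)\rangle$ is real for self-adjoint $a$ and $b$. It is thus a nonnegative symmetric form on the self-adjoint part of $\K/\K^2$, whose real linear functionals are the $\partial_H$. Writing it as a sum of squares gives the first term of (\ref{LKformula}).
\end{proof}

\begin{lm}\label{embed}
A generator $L$ belongs to $\mathcal{C}$ if and only if it is tracial and its jump algebra is embeddable.
\end{lm}

\begin{proof}
\textbf{Sufficiency.} Every $\partial_H$ belongs to $\mathcal{C}$. Suppose that $L_k\in\mathcal{C}$ converges to $L$ on $\K^2$, and let $H^{(k)}$ be the hermitian matrix with entries $(L-L_k)(y_{ij})$. Then $L_k+\partial_{H^{(k)}}\to L$ everywhere. So it suffices to approximate each term of (\ref{LKformula}) on $\K^2$. For the gaussian terms we use
$$\varepsilon^{-2}\big(\delta_{\exp(\ima\varepsilon H)}-\delta\big)(ab)\longrightarrow\partial_H(a)\,\partial_H(b).$$

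For the last term, write $(\pi(u_{ij}))=e^{\ima S}$, where $S\in M_n(\N)$ is the principal argument. Since $|S|\leq2|e^{\ima S}-1|$, we have $S\in L^2$. Take projections $p_k$ as in the definition of embeddability, and put $S_k=(1\otimes p_k)S(1\otimes p_k)$. By Duhamel's formula,
$$\|e^{\ima S_k}-e^{\ima S}\|_2\leq\|S_k-S\|_2\longrightarrow0.$$
Let $\pi_k$ be the representation $u\mapsto e^{\ima S_k}$. The ideal $\K$ is spanned by the nonempty products of entries of $u-1$ and $u^*-1$. Hence $\pi_k(a)\to\pi(a)$ in $L^2$ for $a\in\K$, and $\Tr\circ\pi_k\to\Tr\circ\pi$ on $\K^2$. On $\K$ we have
$$\Tr\circ\pi_k=\Tr(p_k)(\tau_k-\delta),\qquad\text{where }\tau_k=\Tr(p_k\pi_k(\cdot))/\Tr(p_k).$$
The state $\tau_k$ is matricial because $p_k\N p_k$ is Connes embeddable.

\textbf{Necessity.} If $L\in\mathcal{C}$, then $L$ is tracial. On $\K$ it is the limit of functionals $T_k\circ\pi_k$, where $\pi_k$ is a finite-dimensional representation and $T_k$ is a positive multiple of the matrix trace. Put
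$$q=\sum_{i,j}(u_{ij}-\delta_{ij})^*(u_{ij}-\delta_{ij})\in\K^2.$$
The operator $\pi(q)$ has finite trace. It is injective, because a vector in its kernel is killed by the entries of $u-1$, hence by those of $u^*-1$, hence by $\pi(\K)$.

By (\ref{LKformula}), $T_k(\pi_k(qxq))\to\Tr(\pi(qxq))$ for $x\in\Un$. These positive functionals of $x$ have bounded norms, so the convergence extends to the enveloping $C^*$-algebra. Let $f$ be continuous and vanish near $0$. Writing $f(q)=q^2g(q)$, we get for all $x$ in this $C^*$-algebra
\begin{equation}\label{cut}
T_k\big(\pi_k(f(q)x)\big)\longrightarrow\Tr\big(\pi(f(q)x)\big).
\end{equation}

Let $\varepsilon>0$ not be an eigenvalue of $\pi(q)$. Let $e$ and $e_k$ be the spectral projections of $\pi(q)$ and $\pi_k(q)$ for $(\varepsilon,\infty)$. Choose a continuous $f$, with values in $[0,1]$, equal to $1_{(\varepsilon,\infty)}$ outside a small neighbourhood of $\varepsilon$. Apply (\ref{cut}) to a bump function at $\varepsilon$. It shows that $\Tr|e-f(\pi(q))|$ and $\limsup_kT_k|e_k-f(\pi_k(q))|$ tend to $0$ as the neighbourhood shrinks. Replacing the projections one by one and using (\ref{cut}) again, we obtain
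$$T_k\big(e_k\pi_k(a_1)\cdots e_k\pi_k(a_r)\big)\longrightarrow\Tr\big(e\pi(a_1)\cdots e\pi(a_r)\big)$$
for all $a_i\in\Un$. In particular $T_k(e_k)\to\Tr(e)<\infty$. The elements $e\pi(a)e$ generate $e\N e$, so this algebra is Connes embeddable when $e\neq0$. Finally $e\uparrow1$ as $\varepsilon\downarrow0$.
\end{proof}

\subsection{A tracial process without matricial model}

\begin{proof}[Proof of Theorem \ref{thm2}]
The characterization follows from Lemmas \ref{marg}, \ref{cone} and \ref{embed}.

By the negative solution of the Connes embedding problem \cite{MIP}, some tracial von Neumann algebra $\mathcal{M}$ is not Connes embeddable. Embeddability is tested on finite families, so we may assume that $\mathcal{M}$ is generated by self-adjoint contractions $x_1,\ldots,x_k$. In $M_k(\mathcal{M})$, with its normalized trace $\tau$, let $v_2$ be the cyclic permutation matrix and let
$$v_1=\exp\Big(\frac{\ima}{3k+1}\operatorname{diag}(x_1+3,\,x_2+6,\ldots,\,x_k+3k)\Big).$$
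The diagonal entries of $v_1$ have disjoint spectra, so $v_1$ and $v_2$ generate $M_k(\mathcal{M})$. Moreover $v_1-1$ is invertible.

For $n\geq2$, let $\varrho$ be the representation $u\mapsto\operatorname{diag}(v_1,v_2,1,\ldots,1)$ of $\Un$. Then $L=\tau\circ\varrho-\delta$ generates a free L\'evy process. By the proof of Lemma \ref{cone}, its marginals are limits of free convolutions of traces, so the process is tracial. The space $\varrho(\K^2)$ contains $(v_1-1)^2\varrho(\Un)$, and is therefore dense in $L^2(\tau)$. Hence the jump algebra is $(M_k(\mathcal{M}),\tau)$.

If this algebra were embeddable in our sense, the compressions of any finite family by projections increasing to $1$ would provide matricial approximations of its moments. Then $M_k(\mathcal{M})$ and its corner $\mathcal{M}$ would be Connes embeddable, which is false.
\end{proof}

\section{Some examples}

\textbf{A jumping sign.} Take $p=m=1$ and $W_{11}=-1$ in Section \ref{secjump}. Then $\h=\C^2$, $X_0=0$ and
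$$C_1=\begin{pmatrix}0&\kappa\\-2c&0\end{pmatrix}.$$
The driftless diffusion (\ref{sde}) converges, in a vector state, to $(-1)^{\Pi_t}$, where $\Pi$ is a Poisson process of intensity $c^2$. Nothing of this kind happens for additive Brownian motions on hermitian matrices. In any state, their fourth moment is a combination of $t^2$, $t^3$ and $t^4$, and this persists in the limit. The fourth moment of a classical or free Poisson process has a term linear in $t$.

\medskip
\textbf{The other independences.} Tensor and boolean L\'evy processes on $\Un$ have exchangeable increments, like the free ones. In singular states they are therefore all limits of Brownian motions. These can be taken Riemannian exactly when $\phi_t\circ\Sigma=\phi_t$ for all $t$.

For a monotone or antimonotone L\'evy process and $a\in\K$, compare the moment of $a^{(1)*}(a^*a)^{(2)}a^{(1)}$ with the one obtained by exchanging the two increments. Exchangeability forces
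$$\phi_t(a^*a)^2=|\phi_t(a)|^2\phi_t(a^*a),$$
so $\phi_t$ is a character. Whatever the states, such a process is thus a limit of classical L\'evy processes only if it is deterministic.

\medskip
\textbf{Under the normalized trace.} For $n=1$ every generator is tracial and the jump algebra is commutative. So there is no obstruction, in agreement with \cite{Ceb,CDG}. For any $n$, all tracial gaussian free L\'evy processes satisfy the condition of Theorem \ref{thm2}, since $\N=0$. This includes the process of \cite{Ul}.

\section{Conclusion}

The class of free L\'evy processes on $\Un$ that come from classical matricial ones depends on the states only through the condition $\|\omega_d-\tr_d\|\to2$. When it holds, every free L\'evy process is obtained, and Brownian motions suffice. When it fails, the obstructions are exactly non-traciality and the failure of Connes embeddability for the jumps.

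Theorem \ref{thm2} allows the approximating processes to jump, and we make no claim about Brownian motions alone in that regime. Our results concern moments, not operator norms. The dimensions used in Theorem \ref{thm1} are very large, and it would be interesting to know the smallest dimension in which a Brownian motion can imitate a jump to a given accuracy.

\end{document}
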